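# Certified Decentralized Unlearning under Adaptive Requests: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—In decentralized federated learning (DFL), the clients who request deletions also see the models, so their requests can depend on the randomness used in training. We determine the cost of certified unlearning under such adaptive requests, for smooth strongly convex objectives with condition number $n^{o(1)}$. At statistical accuracy, a request that removes $b$ of $n$ records costs $\sqrt{bn}$ gradient evaluations, up to a factor $n^{o(1)}$. The upper bound is attained by a serverless method whose entire state is distributed exactly as after retraining. It holds in every dimension, for arbitrarily heterogeneous data and any number of requests, even if the requester sees all internal states. The lower bound applies to every method with polynomial training cost whose $(\epsilon,\delta)$-certificate holds for all request histories, whatever its memory. If the certificate may fail with constant probability, a single deletion still costs $\Omega(n^{1/3}/\log n)$ evaluations.

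**Index Terms**—Machine Unlearning, Decentralized Learning, Adaptive Requests, Oracle Complexity

## I. Introduction

In *Decentralized Federated Learning* (DFL), clients train a common model by exchanging messages with their neighbors. The right to be forgotten allows them to withdraw their data afterwards. *Certified unlearning* asks for a model that is hard to distinguish from one retrained on the remaining data, at much less than the cost of retraining.

Wu et al. [1] addressed this problem in DFL by broadcasting a noisy Newton correction. Their guarantee covers one round of deletions, and its error grows with the dimension and with the number of deleted records. A deployed network must serve a long stream of requests from participants who have seen its earlier outputs. How much cheaper than retraining can this be? Three difficulties arise.

**(1) Adaptive requests.** A client may leave because of what the current model reveals. Such requests break certificates that rely on randomness drawn during training [10]. In DFL there is also no trusted server to keep that randomness secret.

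**(2) Global influence.** Ordinary decentralized training makes every stored vector depend on every record. One deletion then invalidates the state of the whole network.

**(3) Unrestricted preprocessing.** A lower bound must cover methods that prepare for deletions by storing gradients, Hessians or spare models.

**Our Contributions.** Let $n$ be the number of records, and suppose that each request changes at most $b$ of them. The target excess risk is of order $1/M$, so $M=n$ is the usual statistical accuracy.

- We give an exact unlearning framework for fully adaptive requests. On a suitable network, and for condition number $n^{o(1)}$, every request costs $\sqrt{bM}\,n^{o(1)}$ gradient evaluations and messages (Theorem 1 and Corollary 1). To our knowledge, this is the first dimension-free sublinear bound at statistical accuracy under adaptive requests.
- We prove a matching lower bound of $\Omega(\sqrt{bM}/\log n)$ (Theorem 2). It allows constant $\epsilon$ and $\delta$, secret state, and queries to derivatives of any order. Approximate certification therefore does not improve the exponent.
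- We prove a lower bound of $\Omega(n^{1/3}/\log n)$ for certificates that may fail on a constant fraction of request histories (Theorem 3). The requester simply deletes a record that the latest model exposes.

For constant condition number, deletions fixed in advance cost only polylogarithmically many evaluations (Proposition 1). The polynomial cost is thus caused by adaptivity.

## II. Related Work

**Machine unlearning.** The problem originates in [2], and the probabilistic definition in [3]. Newton methods [4], [5] need Lipschitz Hessians and add noise that grows with the dimension. Descent-to-Delete [6] handles long request sequences by taking full gradient steps after each request. Sharding [7] and coupling methods [8], [9] are exact for requests fixed in advance.

Ginart et al. [3] proposed studying requesters who know the internal state. Gupta et al. [10] gave the adaptive definition used here. They observed that deterministic computation followed by fresh randomness is safe, and they protected sharded models by releasing only differentially private predictions. Kuang and Xia [11] treat adaptive Newton updates in fixed dimension under a deletion cap. Matching retraining does not hide what the requests themselves reveal [12], and we claim nothing beyond matching retraining.

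The time lower bounds of [13] concern one request, handled by a method that starts from the old minimizer. Statistical limits are studied in [14]. For other dynamic problems, adaptive and oblivious adversaries were separated in [15].

**Federated unlearning.** With a server, provable methods have been built from total-variation stability [16] and from perturbed checkpoints [17].

**Decentralized unlearning.** Besides [1], serverless methods use stored gradient histories [18] or noisy random walks [19]. These works do not determine the cost of adaptive requests.

Our construction uses SAGA-type control variates [20], local problems corrected by gradient tracking [21], and the telescoping idea of multilevel Monte Carlo and multilevel Picard iteration [22], [23]. The lower bounds draw on the cost of high-confidence mean estimation [24] and on fingerprinting [25].

## III. Problem Formulation

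### A. Decentralized Learning

The network has nodes $[n]$ and a mixing matrix $Q$, with $Q_{ij}=0$ unless $i=j$ or $i$ and $j$ are neighbors.

**Assumption 1.** $Q$ is symmetric and doubly stochastic, every node has at most $\Delta-1$ neighbors, and $\|Q-\frac1n\mathbf 1\mathbf 1^\top\|^2\le\rho$, where $1/n\le1/\Delta\le\rho<1$.

We write $\nu=\ln\Delta/\ln(1/\rho)\ge1$. This exponent compares the growth of neighborhoods with the speed of averaging.

A dataset consists of a set $S\subseteq[n]$ of occupied nodes, with $|S|\ge n/2$, and a loss $f_j:\mathbb R^d\to\mathbb R$ for each $j\in S$. Empty nodes have $f_j=0$. For $\lambda>0$, the objective is
$$F_S(x)=\frac1{|S|}\sum_{j\in S}f_j(x)+\frac\lambda2\|x\|^2 .$$

**Assumption 2.** Every $f_j$ is convex and $\beta$-smooth.

Any average of smooth $\lambda$-strongly convex losses has this form. Let $x_S^*$ be the minimizer, and put
$$\kappa=1+\frac\beta\lambda,\qquad \sigma_S^2=\frac1{|S|}\sum_{j\in S}\|\nabla f_j(x_S^*)\|^2 .$$
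No distributional assumption is made. A *query* evaluates one gradient $\nabla f_j(x)$. A *message* carries $O(d)$ numbers across one edge.

**Definition 1 (Accuracy).** Given $\sigma>0$, a learner $\mathcal A$ is *$M$-accurate* if $\mathbb E F_S(\mathcal A(S))-F_S(x_S^*)\le\sigma^2/(\lambda M)$ whenever $\sigma_S\le\sigma$.

### B. Decentralized Unlearning

A request deletes, inserts or replaces the losses of at most $b$ nodes, keeping $|S|\ge n/2$. After the $t$-th request $U_t$, the dataset is $S_t$ and the method publishes a model $X_t$. A *requester* chooses each request from the earlier requests and published models. Retraining leaves every retained record at its own node.

**Definition 2 (Adaptive $(\epsilon,\delta,\gamma)$-unlearning [10]).** For every initial dataset, requester and $t$, with probability at least $1-\gamma$ over the request history $U_{\le t}$,
$$\mathbb P(X_t\in W\mid U_{\le t})\le e^\epsilon\,\mathbb P(\mathcal A(S_t)\in W)+\delta\quad\text{for all measurable }W.\tag{1}$$

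When $\gamma=0$, the certificate holds for all histories. *Exact* unlearning is the case $\epsilon=\delta=\gamma=0$.

## IV. Certified Decentralized Unlearning Framework

The network stores a deterministic *sketch*, in which each node approximates its own gradient at the optimum using only nearby data. A request therefore changes only a small part of the sketch. The published model is computed from fresh samples, with the sketch as a control variate.

### A. Decentralized Learning Process

Let $1\le b\le M\le n^2$, and set
$$K=\max\Big\{1,\Big\lceil\frac{\ln(M/b)}{\ln(\Delta/\rho)}\Big\rceil\Big\},\quad s=\Big\lceil\frac{2\ln(16\kappa K)}{\ln(1/\rho)}\Big\rceil,\quad h=\lceil\sqrt{Ks}\,\rceil,\quad t_0=\big\lceil2\kappa\ln(4\kappa\rho^{-K/2})\big\rceil .$$
The matrix $Q$ acts on arrays of $n$ vectors by one round of neighbor averaging, or *gossip*. Start from the array $g^0=0$. For $k=1,\dots,K$, put $k^-=\max\{k-h,0\}$ and perform Steps 1 and 2 at all nodes, including empty ones.

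**Step 1 (Gossip of increments).** With $\mathbf 1_S$ the indicator of $S$, compute
$$y^k=\sum_{l=0}^{k^--1}Q^{k-l+s}(g^{l+1}-g^l)-Q^{k-k^-+s}g^{k^-},\qquad a_i^k=\max\big\{\tfrac12,(Q^{k+s}\mathbf 1_S)_i\big\}.$$

**Step 2 (Local solve).** Node $i$ takes $t_0$ gradient steps of size $1/(\kappa\lambda)$, starting from $0$, on
$$\Phi_i^k(x)=\sum_j(Q^{k-k^-+s})_{ij}f_j(x)+\langle y_i^k,x\rangle+\frac{\lambda a_i^k}2\|x\|^2 .$$
It calls the result $x_i^k$ and sets $g_i^k=\nabla f_i(x_i^k)$.

**Step 3 (Statistic collection).** Each node stores its entries of these arrays and of all intermediate gossip iterates. Along a fixed breadth-first spanning tree, the nodes also store the subtree sums of $g^K$ and $\mathbf 1_S$. These data form the sketch. They provide $\bar g=|S|^{-1}\sum_{j\in S}g_j^K$ and allow uniform sampling from $S$.

**Step 4 (Publication).** Any one node starts from $x=0$ and repeats the following update $\lceil4\kappa\ln(\kappa M)\rceil$ times:
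$$x\leftarrow x-\frac1{4\kappa\lambda}\Big(\frac1B\sum_{j\in\mathcal B}\big(\nabla f_j(x)-g_j^K\big)+\bar g+\lambda x\Big).$$
Each $\mathcal B$ is a fresh list of $B=\lceil M\rho^K\rceil$ independent uniform samples from $S$. The final point is $\mathcal A(S)$. The samples and intermediate points are erased.

A local solve can amplify errors by a factor of order $\kappa$, and the $s$ extra gossip rounds compensate for this. Level $k$ uses only levels up to $k-h$. A chain of dependencies therefore pays for these extra rounds only about $K/h$ times.

### B. Decentralized Unlearning for Sample-Level Removal

For sample-level removal, each node holds one record, and a client hosts the nodes of its records. Define $R_k=k+(s+1)\lceil k/h\rceil$.

> **Algorithm 1: Exact decentralized unlearning**
>
> 1. Apply the request, and erase the previous model.
> 2. At nodes within distance $R_K$ of a changed node, recompute Steps 1 and 2 in their original order. Use the stored values of all other nodes.
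> 3. Recompute the subtree sums on the paths from these nodes to the root.
> 4. Run Step 4 with fresh randomness and publish the result.

### C. Decentralized Unlearning for Client-Level Removal

The departure of a client with at most $b$ records is a single request. Alternatively, a node can represent a whole client, with $f_j$ its local empirical risk. A vacated node needs no data, so a neighbor can take over its role.

### D. Comparison to Wu et al. [1]

The framework of [1] keeps ordinary decentralized SGD as its learner and needs only a broadcast. It assumes Lipschitz losses and Hessians, and its noise contributes an error proportional to $\sqrt d$. Algorithm 1 changes the learner and contacts some holders of retained data. In return, it uses neither Hessians nor added noise, and its guarantees do not weaken as requests accumulate. Delivering the published model to every node, if desired, takes $n-1$ further messages.

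## V. Theoretical Results

### A. Certification, Utility and Cost

For an array $V$, let $\|V\|_n^2=\frac1n\sum_i\|V_i\|^2$, and let $\Pi V$ replace every entry by the mean. Assumption 1 gives
$$\|(Q^j-\Pi)V\|_n\le\rho^{j/2}\|V\|_n.\tag{2}$$
Fix $S$, and write $x^*=x_S^*$, $\sigma=\sigma_S$ and $g_i^*=\nabla f_i(x^*)$. The first two lemmas show that the sketch is as accurate as $k$ rounds of plain averaging, and almost as local.

**Lemma 1.** For $1\le k\le K$,
$$\|x^k-x^*\|_n\le\frac{\sigma\rho^{k/2}}{\kappa\lambda},\qquad\|g^k-g^*\|_n\le\sigma\rho^{k/2}.$$

*Proof.* The second bound also holds for $k=0$, and we proceed by induction. Put $a=|S|/n$. By optimality, every entry of $\Pi g^*$ equals $-a\lambda x^*$, and $\lambda\|x^*\|\le\sigma$.

Let $D^l=g^{l+1}-g^l$ for $l<k^-$, and let $D^{k^-}=g^*-g^{k^-}$. These arrays sum to $g^*$. Hence the array $E_i=\nabla\Phi_i^k(x^*)$ satisfies
$$E=\sum_{l=0}^{k^-}(Q^{k-l+s}-\Pi)D^l+\lambda(a^k-a)x^* .$$
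By induction, $\|D^l\|_n\le2\sigma\rho^{l/2}$ for $l<k^-$, and $\|D^{k^-}\|_n\le\sigma\rho^{k^-/2}$. Since $a\ge1/2$, the maximum in Step 1 cannot increase the distance to $a$. Thus (2) gives $\|a^k-a\|_n\le\rho^{(k+s)/2}$. Using (2) again, together with $k^-\le K-1$,
$$\|E\|_n\le(2k^-+2)\sigma\rho^{(k+s)/2}\le\frac{\sigma\rho^{k/2}}{8\kappa}.\tag{3}$$

Each $\Phi_i^k$ is $\lambda/2$-strongly convex and $\kappa\lambda$-smooth. The exact minimizers $\hat x_i$ therefore satisfy $\|\hat x-x^*\|_n\le\sigma\rho^{k/2}/(4\kappa\lambda)$, and in particular $\|\hat x\|_n\le2\sigma/\lambda$. Gradient descent gives
$$\|x^k-\hat x\|_n\le\Big(1-\frac1{2\kappa}\Big)^{t_0}\|\hat x\|_n\le\frac{\sigma\rho^{K/2}}{2\kappa\lambda}.$$
The triangle inequality proves the first bound. The second follows because every $f_i$ is $\kappa\lambda$-smooth. ∎

**Lemma 2.** The quantities computed at node $i$ for levels $1,\dots,k$, including gossip iterates, depend only on the contents of nodes within distance $R_k$ of $i$.

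*Proof.* We use induction on $k$. The losses in $\Phi_i^k$ and the indicators in $a_i^k$ lie within distance $k+s\le R_k$. Every other input is an array $g^l$ with $1\le l\le k-h$, gossiped at most $k-l+s+1$ times. It depends on nodes within distance
$$k-l+s+1+R_l=k+(s+1)(\lceil l/h\rceil+1)\le R_k.\qquad∎$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold, with $\nu$ bounded by a constant. Let $\Lambda=\ln(\kappa\Delta\ln n)$. There is a factor $H=\exp(O(\Lambda+\sqrt{\Lambda\ln n}))$ such that the following hold for any number of requests.

1. Conditionally on the current request and on all earlier states, coins and messages, the new state and model have the same law as after training from scratch on $S_t$. In particular, the method is exact.
2. Under the same conditioning, the expected excess risk is at most $\sigma_{S_t}^2/(\lambda M)$.
3. Every request uses at most $H\,b\,(M/b)^{\nu/(1+\nu)}$ queries, vector operations and messages.
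4. Building the sketch takes at most $Hn$ queries, and each node stores $O(\ln n\cdot\ln(\kappa n))$ vectors.

*Proof.* **Certification.** The sketch is a deterministic function of the current dataset. By Lemma 2, Algorithm 1 recomputes every entry that can change, so it produces exactly the sketch of $S_t$. Step 4 then uses independent coins.

**Utility.** Step 4 is stochastic gradient descent, with step $\alpha=1/(4\kappa\lambda)$, on the functions
$$f_j(x)-\langle g_j^K-\bar g,x\rangle+\tfrac\lambda2\|x\|^2,\qquad j\in S.$$
They are convex and $\kappa\lambda$-smooth, and their average is $F_S$. Their gradients at $x^*$ are the vectors $g_j^*-g_j^K$, centered over $S$. By Lemma 1 and $|S|\ge n/2$, these have mean square at most $2\sigma^2\rho^K$. By cocoercivity, the minibatch gradient $\hat g(x)$ satisfies
$$\mathbb E\|\hat g(x)\|^2\le2\kappa\lambda\langle\nabla F_S(x),x-x^*\rangle+4\sigma^2\rho^K/B .$$
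We have $\langle\nabla F_S(x),x-x^*\rangle\ge\lambda\|x-x^*\|^2$ and $B\ge M\rho^K$. So one update $x\mapsto x^+$ gives
$$\mathbb E\|x^+-x^*\|^2\le(1-\alpha\lambda)\|x-x^*\|^2+4\alpha^2\sigma^2/M .$$
Iterating, and using $\|x^*\|\le\sigma/\lambda$, gives $\mathbb E\|\mathcal A(S)-x^*\|^2\le2\sigma^2/(\kappa\lambda^2M)$. Smoothness bounds the excess risk by $\sigma^2/(\lambda M)$.

**Cost.** At most $b\Delta^{R_K}$ nodes recompute, and each local gradient step involves at most $\Delta^{h+s}$ losses. Repairing the sketch thus takes $O(bKt_0\Delta^{R_K+h+s})$ queries. Moreover,
$$R_K+h+s\le K+3\sqrt{Ks}+2s+2,\qquad K\ln\Delta=O(\ln n),\qquad s\ln\Delta=O(\Lambda).$$
Hence the repair takes at most $Hb\Delta^K$ queries. Step 4 takes at most $H(1+M\rho^K)$. The choice of $K$ gives
$$b\Delta^{K-1}\le b(M/b)^{\nu/(1+\nu)},\qquad M\rho^K\le b(M/b)^{\nu/(1+\nu)}.$$
Absorbing $\Delta$ into $H$ proves the query bound.

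Each node stores $O(K(K+s))$ gossip iterates, each computed from at most $\Delta$ values. The diameter is $O(\ln n)$, because all entries of $Q^j$ are positive once $\rho^{j/2}<1/n$. Routing queries, gossiping and updating the tree therefore change only the constant in $H$. Finally, building the sketch takes $O(nKt_0\Delta^{h+s})\le Hn$ queries. ∎

For $b=1$, $M=n$ and $\kappa=n^{o(1)}$, the cost is thus polynomially sublinear on every bounded-degree expander. The best exponent comes from near-Ramanujan graphs.

**Corollary 1.** If $\kappa=n^{o(1)}$, there is a network of degree $O(\ln^2n)$ on which every request costs $\sqrt{bM}\,n^{o(1)}$.

*Proof.* For all $n$ and $D\ge3$, there is a $D$-regular bipartite multigraph on $n+n$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{D-1}$ [26]. Let $P$ be its biadjacency matrix divided by $D$, and take $Q=PP^\top$ with $D=\lceil\ln n\rceil$. For large $n$, Assumption 1 holds with $\Delta=D^2$ and $\rho=16/D^2$. Then $\nu=1+o(1)$ and $H=n^{o(1)}$. ∎

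### B. A Family of Hard Datasets

The lower bounds hold even for centralized methods with unlimited memory. A query may return the value and all derivatives of $f_j$ at $x$, and deleted losses may still be queried.

We take $\lambda=1$, $\beta=2$ and $\sigma^2=5$. Rescaling gives every $\lambda$ and $\sigma$ with $\kappa\ge3$. Fix a constant $c\ge1$, and assume that training makes at most $n^c$ queries in expectation. Throughout, $n$ is sufficiently large.

The construction lets a few deletions move the optimum to one of $n^c$ locations, too many to explore during training. Let $m=\lceil c\log_2n\rceil$. Choose positive integers $\tau$ and $T$ with
$$m\tau+T\le\frac n{10\sqrt m},\tag{4}$$
and put
$$G=\sqrt{\frac n{m\tau}},\qquad r=\frac{G\tau}{2n}=\frac12\sqrt{\frac\tau{mn}} .$$

Write $x=(u,w)\in\mathbb R^m\times\mathbb R^{d'}$. Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[3/4,\infty)$. For $\|v\|\le2$, define
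$$\varphi_v(x)=-c_0\,r\,\langle v,w\rangle\,\chi(\|x\|^2/r^2).$$
Direct differentiation gives $\|\nabla^2\varphi_v\|\le c_0(12\|\chi'\|_\infty+8\|\chi''\|_\infty)$. Fix an absolute constant $0<c_0\le1/8$ that makes this at most $1$. Since $\varphi_v$ is supported inside the open ball of radius $r$, we also have $\|\nabla\varphi_v\|\le r$.

Initially all nodes are occupied. There are three kinds.

- **Steering nodes.** For each $i\in[m]$ and each sign, group $(i,\pm)$ has $\tau$ nodes with loss $\frac12\|x\|^2\pm Gu_i$.
- **Dummy nodes.** There are $2T$ nodes with loss $\frac12\|x\|^2$, labeled $(t,\pm)$ for $t\in[T]$.
- **Probes.** Each of the other $n'\ge4n/5$ nodes has a hidden vector $v_{z,j}$, of norm at most $2$, for every *address* $z\in\{\pm1\}^m$. Its loss is
$$f_j(x)=\tfrac12\|x\|^2+\sum_z\varphi_{v_{z,j}}\big(x-(rz,0)\big).$$

The bumps in this sum have disjoint supports, so all losses are convex and $2$-smooth. A query depends on at most one hidden vector $v_{z,j}$. If the query point lies in the support of that bump, we say that it *reads probe $j$ at $z$*. To *steer to $z$* means to delete the groups $(i,z_i)$ for all $i$.

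**Lemma 3.** Every subset $S$ with $|S|\ge n/2$ has $\sigma_S^2\le5$. After steering to $z$ and deleting at most $T$ probes or dummies, the minimizer has
$$w_S^*=\frac{c_0r}{2|S|}\sum_{\text{probes }j\in S}v_{z,j}.\tag{5}$$

*Proof.* Write $\nabla f_j(x_S^*)=x_S^*+e_j$. Then $\|e_j\|\le G$ for steering nodes, and $\|e_j\|\le r\le1$ for all others. So the mean of $\|e_j\|^2$ over $S$ is at most $4m\tau G^2/n+1=5$. By optimality, the mean of $e_j$ is $-2x_S^*$. Hence $\sigma_S^2\le5-3\|x_S^*\|^2$.

For the second claim, take $w$ as in (5) and $u=G\tau z/(2|S|)$. By (4),
$$\|u-rz\|=r\sqrt m\,(n/|S|-1)\le r/9 .$$
Also $\|w\|\le r/8$. The point $(u,w)$ is therefore less than $r/2$ from $(rz,0)$. Near it, the bumps at $z$ are linear and all other bumps vanish. Substitution gives $\nabla F_S(u,w)=0$. ∎

By strong convexity and Markov's inequality, an $M$-accurate learner satisfies
$$\mathbb P\big(\|\mathcal A(S)-x_S^*\|>\zeta\big)\le\tfrac1{50},\qquad\zeta=\sqrt{500/M}.\tag{6}$$

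### C. The Matching Lower Bound

A requester can encode each published answer in its next request. The certificate then forces every new answer to be reliable regardless of the earlier ones. A majority vote has exponentially small error, and such confidence is expensive.

**Theorem 2.** There is a constant $C=C(c)$ with the following property. Suppose $Cb\ln^3n\le M\le n^2/b$, and let $\ell=Cn\ln n/\sqrt{bM}$. Consider any $M$-accurate method with adaptive $(1,\frac1{10},\gamma)$-unlearning, where $\gamma\le e^{-\ell}$. On some dataset in dimension $O(\ln n)$, a requester forces at least $n/200$ queries in expectation with at most $\ell$ deletion requests. In particular, some request has expected cost $\Omega(\sqrt{bM}/\ln n)$.

*Proof.* **Parameters.** Take $d'=1$ and
$$\tau=\lceil n\sqrt{b/M}\,\rceil,\qquad\eta=\frac{200}{c_0r\sqrt M},\qquad T=\lceil\eta^2n\rceil .$$
Then $\eta^2=\Theta(m/\sqrt{bM})$, and $T=\Theta(mn/\sqrt{bM})$ tends to infinity with $n$. For large $C$, we have (4), $\eta\le1/2$ and $\lceil m\tau/b\rceil+T\le\ell$.

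Under the prior $\mathbb P_+$, all hidden values are independent signs with mean $\eta$. There are at least $n^c$ addresses. Fix one, $z$, at which training reads at most one probe in expectation. Define $\mathbb P_-$ in the same way, except that the signs at $z$ have mean $-\eta$.

**The requester.** It steers to $z$ using $\lceil m\tau/b\rceil$ requests. Reindex the models so that $X_1$ is the one published at that point. After seeing $X_t=(u_t,w_t)$, it deletes the dummy $(t,\operatorname{sign}w_t)$, for $t=1,\dots,T$. Here $\operatorname{sign}0=+$. This requester does not depend on the hidden values.

**Amplification.** Under $\mathbb P_\pm$, Hoeffding's inequality gives $\pm\sum_jv_{z,j}\ge\eta n'/2$, except with probability $e^{-\eta^2n/10}$. Fix a dataset with this property. By (5), throughout the last $T$ rounds,
$$\pm w_S^*\ge c_0r\eta/5>\zeta .$$
Call a request history *exceptional* if (1) fails for it. Given any other history, (1) and (6) show that $w_t$ has the wrong sign with probability at most $e/50+1/10<1/4$.

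Let $Y_t$ indicate that $w_t$ has the wrong sign and that the history preceding it is not exceptional. That history determines $Y_1,\dots,Y_{t-1}$, because it records all earlier signs. Hence $\mathbb E[Y_t\mid Y_1,\dots,Y_{t-1}]\le1/4$. The Azuma–Hoeffding inequality gives $\mathbb P(\sum_tY_t\ge T/2)\le e^{-T/8}$.

The majority of the $T$ signs therefore identifies the prior. Under either prior, its error probability is at most
$$e^{-T/8}+T\gamma+e^{-(T-1)/10}\le e^{-T/20}.$$

**Information.** Let $q$ be the number of distinct probes read at $z$, including during training. The run is determined by the method's coins, the signs at other addresses, and the signs at $z$ in the order first read. Only the last have different laws under the two priors. By the chain rule, the divergence between the two laws of these data is
$$\mathrm{KL}=\mathbb E_+[q]\;\eta\ln\frac{1+\eta}{1-\eta}\le3\eta^2\,\mathbb E_+[q].$$
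Let $W$ be the event that the majority is $+$. Data processing gives
$$\mathrm{KL}\ge\mathbb P_+(W)\ln\frac1{\mathbb P_-(W)}-\ln2\ge\frac T{40}-\ln2\ge\frac T{50}.$$
Thus $\mathbb E_+[q]\ge n/150$. Training contributes at most one, so the requests cost at least $n/200$ on average over the prior. Some fixed dataset attains this average. ∎

Theorem 2 and Corollary 1 together give the main result.

**Corollary 2 (Square-root law).** Let $3\le\kappa\le n^{o(1)}$ and $Cb\ln^3n\le M\le n^2/b$, and allow $n^c$ training queries for a constant $c\ge2$. The optimal dimension-free worst-case cost per adaptive request is $\sqrt{bM}\,n^{\pm o(1)}$. This holds for adaptive $(\epsilon,\delta,0)$-unlearning with any $0\le\epsilon\le1$ and $0\le\delta\le1/10$.

### D. Certificates That May Fail

The preceding proof needs a very small $\gamma$. For constant $\gamma$ we use a different argument. An accurate model must expose some member of a rare group of records, and each time that member is deleted, the method must find another.

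**Theorem 3.** Consider any $n$-accurate method with adaptive $(1,\frac1{10},\frac1{10})$-unlearning. On some dataset in dimension $O(n^4)$, a requester forces at least $n/10$ queries in expectation with $O(n^{2/3}\ln n)$ single deletions. In particular, some deletion has expected cost $\Omega(n^{1/3}/\ln n)$.

*Proof.* **Parameters.** Take $M=n$, $d'=n^4$ and
$$\tau=\lceil n^{2/3}\rceil,\qquad p=\frac{2000}{c_0r\sqrt n}=\Theta(\sqrt m\,n^{-1/3}),\qquad T=\lfloor pn/4\rfloor .$$
Then (4) holds, and $m\tau+T=O(n^{2/3}\ln n)$.

Independently draw $\theta_z,\xi_{z,j}\sim\mathcal N(0,I/d')$ and $\iota_{z,j}\sim\mathrm{Bernoulli}(p)$. Set $v_{z,j}=\iota_{z,j}(\theta_z+\xi_{z,j})$, replacing it by $0$ if its norm exceeds $2$. Fix an address $z$ at which training reads at most one probe in expectation, and drop $z$ from the notation. All reads below are at $z$.

Call probe $j$ *informative* if $\iota_j=1$. For a model $(u,w)$, let $\hat w=w/\|w\|$, with $\hat w=0$ if $w=0$. The model *exposes* $j$ if $j$ is informative and $\langle\hat w,\xi_j\rangle>1/(4n)$.

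**The requester.** It steers to $z$ and then acts for $T$ rounds. In each round it deletes the first remaining probe exposed by the current model, or a dummy if there is none.

**Three likely events.**

(a) At least $pn/2$ probes are informative, and the matrix with columns $\theta$ and all $\xi_j$ has its singular values in $[0.9,1.1]$. Standard binomial and Gaussian concentration give this probability $1-o(1)$. On this event, no vector at $z$ was replaced by $0$.

(b) For every $S$ with $|S|\ge n/2$, the model $\mathcal A(S)$ exposes a probe outside $S$ with probability at most $1/50$ over its coins.

Indeed, for fixed $S$, this model is independent of $\xi_j$ for $j\notin S$. It therefore exposes such a probe with overall probability at most $ne^{-n^2/32}$. Markov's inequality and a union bound over $2^n$ sets show that (b) has probability $1-o(1)$.

(c) After steering and any sequence of at most $T$ further deletions, the published model exposes no unread probe. Moreover, if $J$ is the set of informative probes read so far,
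$$\sum_{j\in J}\langle\hat w,\xi_j\rangle\ge\langle\hat w,\theta\rangle-\tfrac18.\tag{7}$$

To bound the failure probability of (c), condition on the method's coins, the indicators and all other addresses. Fix a deletion sequence and a candidate set $J$ of informative probes. Run the method, aborting with output $0$ if it tries to read an informative probe outside $J$. The output is a function of $(\theta+\xi_j)_{j\in J}$.

This family is independent of every $\xi_j$ with $j\notin J$. It is also uncorrelated with, and hence independent of, the Gaussian vector $\theta-\sum_{j\in J}\xi_j$, whose covariance is $(|J|+1)I/d'$. Gaussian tails bound the failure probability for this sequence and this $J$ by $(n+1)e^{-n^2/32}$. A union bound over at most $(n+1)^T2^n$ choices shows that (c) fails with probability $e^{-\Omega(n^2)}$.

**Most rounds consume an informative probe.** Call a round *good* if its model is within $\zeta$ of the current minimizer and exposes no deleted probe. Fix a draw of the hidden variables satisfying (a) and (b). The requester is then a fixed function of the published models. By (1) and (6), each round fails to be good with probability at most
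$$\tfrac1{10}+\tfrac{2e}{50}+\tfrac1{10}<\tfrac13 .$$

At least $pn/4$ informative probes remain in every round. By (5), $w_S^*=\omega(\theta+\bar\xi)$, where $\bar\xi$ is their average noise and $\omega\ge c_0rp/8\ge10\zeta$. By (a), $\|\bar\xi\|\le0.1$. In a good round, $w/\omega$ is therefore within $0.2$ of $\theta$. Since $\|\theta\|\ge0.9$,
$$\langle\hat w,\theta\rangle\ge\frac{\|\theta\|(\|\theta\|-0.2)}{\|\theta\|+0.2}\ge\frac12 .$$
On (c), inequality (7) shows that the model exposes some probe. That probe has not been deleted, because the round is good. The requester therefore deletes an exposed probe, which by (c) has been read. Different rounds delete different probes. Hence the expected number of informative probes read is at least $(2/3-o(1))T$.

**Informative probes are costly to find.** Compare the run with one in which the requester considers only probes already read. The two runs coincide on (c). In the modified run, the indicator of each newly read probe is independent of the past. So the expected number of informative probes read is $p$ times the expected number of distinct probes read.

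Both counts are at most $n$. Passing between the runs therefore changes their expectations by at most $ne^{-\Omega(n^2)}$. The original run thus reads at least
$$(2/3-o(1))\,T/p=(1/6-o(1))\,n$$
probes in expectation. Subtracting the one read due to training and fixing the dataset completes the proof. ∎

**Remark 1 (Bounded gradients).** The hard datasets have a bounded second moment, but the steering gradients are large. Taking $G=1$ and $r=\tau/(2n)$ makes all gradients $O(1)$ on the unit ball, which contains every minimizer. For $b=1$ and $M=n$, the same proofs then apply with $\tau=\lceil n^{2/3}\rceil$ and $\tau=\lceil n^{3/4}\rceil$, respectively. They give $\Omega(n^{1/3}/\ln n)$ for $\gamma=0$, and $\Omega(n^{1/4}/\ln n)$ for $\gamma=1/10$.

### E. Comparison with Requests Fixed in Advance

The next statement serves only as a benchmark, and no theorem above uses it.

**Proposition 1.** For single deletions fixed in advance, there is an exact $n$-accurate method with $\mathrm{poly}(\kappa,\ln n)$ expected queries per deletion.

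*Proof.* Set $\rho=1/4$, $K=\lceil\log_4n\rceil$ and $\Gamma=\lceil16\kappa K\rceil^2$. Run Steps 1 and 2 with one common point $x^k$ per level, with $g_j^k=\nabla f_j(x^k)$, $h=1$ and $a^k=1$. For each pair $0\le l<k$, replace $Q^{k-l+s}$ by the average over a stored list of $\Gamma4^{k-l}$ independent uniform samples from $S$. Evaluate and store only the gradients these lists require, and publish $x^K$.

The lists of level $k$ are independent of the earlier points. Inductively, each of the $k$ sampled increments in the proof of Lemma 1 has root-mean-square error at most $2\sigma2^{-k}/\sqrt\Gamma$. So (3) and the rest of that proof hold in the root-mean-square norm over the samples. By smoothness, $x^K$ is $n$-accurate.

On a deletion, redraw every list entry equal to the deleted node from the retained nodes, and recompute what changes. Since the requests are fixed, the entries are again independent and uniform. This proves exactness.

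The point $x^l$ depends on $O(\Gamma4^l)$ entries, so it changes with probability $O(\Gamma4^l/n)$. If it changes, $O(\Gamma4^{K-l})$ stored gradients must be replaced. Summing over $l$ gives $O(K\Gamma^2)$ expected queries. The redrawn entries and the local solves add $O(K\Gamma t_0)$. ∎

## VI. Conclusion

For smooth strongly convex objectives with condition number $n^{o(1)}$, an adaptive deletion at statistical accuracy costs $n^{1/2\pm o(1)}$ gradient evaluations when the certificate must hold for every request history. A serverless exact method attains this cost. A server, secret state and constant $(\epsilon,\delta)$ together do not improve the exponent.

Three questions remain open. For constant $\gamma$, the optimal exponent lies between $1/3$ and $1/2$. The bounds are not matched under bounded gradients, and the lower bounds do not cover losses with a constant Hessian Lipschitz parameter. Finally, the factor $H$ is large at practical sizes, and the right dependence on $\kappa$ is unknown.
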